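# Integrable Dualistic Lattices and the Classification of Quadratic Variance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A dually flat manifold whose positive definite metric is a polynomial of degree at most two in the expectation coordinates is shown to split into one-dimensional factors, simple quadratic factors and symmetric cones. Hence every natural exponential family on $\mathbf R^d$ with a quadratic variance function is, up to an affine map, a product of simple quadratic families and Wishart families. Together with the lists of Morris and Casalis, this solves the classification problem posed by Letac in 1989. The result is applied to lattices of gradient flows on two alternating flat manifolds. An irreducible lattice of this kind has a local integral of motion coupling different sites if and only if it is a scalar lattice of Toda–Volterra type or the Volterra lattice of a simple Euclidean Jordan algebra.

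*Keywords*: information geometry, variance function, integrable lattice, Jordan algebra

## 1 Introduction

Gradient flows on the Gaussian and multinomial families can be written as completely integrable systems (Nakamura [1]). Fujiwara and Amari [2] saw in this fact a sign of a link between information geometry and integrability, and extended it to the gradient flow of the divergence on any dually flat manifold. Their flow is linear in the dual coordinates, so its integrability does not distinguish one flat manifold from another. They also introduced a system in which two such flows drive each other. When many flows are coupled along a line, one arrives at the lattice

$$\dot\theta_n=\eta_{n+1}-\eta_{n-1},\qquad n\in\mathbf Z, \tag{1.1}$$

where $(\theta_n,\eta_n)$ are the dual coordinates of the $n$-th body. The Toda, Volterra and Fermi–Pasta–Ulam lattices have this form (see Goto and Wada [3] for the dualistic geometry of such chains), and now integrability does depend on the manifolds. The integrable scalar lattices are known (Yamilov [4]). With several components, there are examples built from Jordan triple systems (Adler *et al.* [5]) and classifications under an isotropy assumption (Adler [6]). We know of no classification for arbitrary convex potentials.

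Statistics has a classification problem of its own. The natural exponential families on the line whose variance is a quadratic function of the mean fall into six types (Morris [7]). Letac [8] asked for the corresponding list on $\mathbf R^d$, and settled the case of an affine variance function. Two further cases were solved by Casalis. A homogeneous quadratic variance function belongs to a Wishart family on a symmetric cone [9]. The *simple* quadratic variance functions, whose quadratic part is a multiple of $\eta\eta^T$, fall into $2d+4$ types [10]. As far as we know, the general case has remained open.

In this paper both problems are treated in every dimension. We first prove that every positive definite quadratic variance function is a product of the kinds already known. We then consider the lattice (1.1) with two flat manifolds placed alternately. If it is irreducible and has a single local symmetry of order at least two, both variance functions turn out to be quadratic, and the first result leads to the complete list of such lattices.

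## 2 Dualistic geometry and variance functions

We fix the notation, referring to [11][12] for the background. By a *flat manifold* we mean a connected manifold $M$ with two global coordinate systems $\theta,\eta\in\mathbf R^d$ related by $\eta=\partial\psi/\partial\theta$, where $\psi$ is smooth and has a positive definite Hessian. With $\phi=\theta\cdot\eta-\psi$, the divergence is

$$D(p\parallel q)=\psi(\theta_q)+\phi(\eta_p)-\theta_q\cdot\eta_p .$$

The *variance function* is the metric $\partial^2\psi/\partial\theta^2$ regarded as a function of $\eta$:

$$V(\eta)=\frac{\partial\eta}{\partial\theta}.$$

For a natural exponential family, $\eta$ is the mean and $V$ is the covariance matrix. A change of coordinates $\eta\mapsto A\eta+b$, $\theta\mapsto A^{-T}\theta+b'$ replaces $V$ by $AVA^T$. We call $M$ a *product* if such a change makes $V$ block diagonal. Then $\psi$ is locally a sum, and each block is a variance function in its own variables.

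Let $V'[v]$ and $V''[v,w]$ denote directional derivatives with respect to $\eta$. The derivative of $V$ in the $\theta$-direction $a$ is

$$S(a)=V'[Va],$$

and $c^TS(a)b=\psi'''(a,b,c)$ is totally symmetric. We write $R(v,w)=V''[v,w]$. We also regard $R$ as the linear operator on symmetric matrices that sends $\frac12(vw^T+wv^T)$ to $R(v,w)$. Up to a constant factor it is the Hessian curvature of Shima [12], whose standard symmetry is part (ii) below.

**Lemma 1** *At each point of a flat manifold the following hold.*

*(i) $V'[w]a=S(a)V^{-1}w$. In particular,*

$$V'[Va]b=V'[Vb]a. \tag{2.1}$$

*(ii) The operator $X\mapsto R(VXV)$ is self-adjoint for the trace inner product.*

*(iii) If an invertible skew matrix $J$ commutes with every $S(a)$, then $S=0$.*

**Proof** Part (i) follows from $V'[w]=S(V^{-1}w)$ and $S(a)b=S(b)a$. Differentiating $S(a)=V'[Va]$ in the $\theta$-direction $b$ and using (i), we get

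$$\psi''''(a,b,c,f)=c^TR(Va,Vb)f+(S(f)c)^TV^{-1}S(b)a .$$

The left side and the last term are unchanged when $(a,b)$ and $(c,f)$ are exchanged, which gives (ii). In (iii), the form $c^TJS(a)b$ is symmetric in $(a,b)$ and skew in $(b,c)$. Such a form vanishes. □

A *Euclidean Jordan algebra* [13] is a commutative product $v\circ w=L_vw$ on $\mathbf R^d$ with a unit, such that every $L_z$ is symmetric and $[L_z,L_{z\circ z}]=0$. Its quadratic representation is

$$P(z)=2L_z^2-L_{z\circ z}.$$

If the algebra is simple, then $v\cdot w=p\operatorname{tr}(v\circ w)$ for some $p>0$. The potential $\psi(\theta)=-p\log\det(-\theta)$, with $-\theta$ in the associated symmetric cone, gives

$$\eta=-\theta^{-1},\qquad V=P(\eta)=P(\theta)^{-1}. \tag{2.2}$$

We shall use one classical theorem on Lie algebras. For a Lie algebra $\mathfrak g$ of linear maps of a space $E$, the *prolongation* $\mathfrak g^{(1)}$ is the space of symmetric bilinear maps $\beta:E\times E\to E$ with $\beta(v,\cdot)\in\mathfrak g$ for all $v$.

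**Prolongation theorem** (Cartan [14], Kobayashi and Nagano [15]; the list is reproduced in [16]) *Let $d\ge2$, and let $\mathfrak g\subset\mathfrak{gl}(d,\mathbf C)$ be an irreducible complex Lie algebra with $\mathfrak g^{(1)}\neq0$. Then either $\mathfrak g$ is one of $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{csp}$, $\mathfrak{sp}$ in its standard representation, or $\dim\mathfrak g^{(1)}=d$.*

## 3 Flat Manifolds with a Quadratic Variance Function

In this section we determine the structure of quadratic variance functions. No underlying probability measure is assumed.

**Theorem 1** *Let $M$ be a flat manifold whose variance function is a polynomial of degree at most two. After an affine change of coordinates, $M$ is a product of factors of the following kinds:*

*(I) factors of dimension one;*

*(II) factors of dimension at least two with $V(\eta)=\kappa\,\eta\eta^T+(\text{terms of degree}\le1)$ and $\kappa\neq0$;*

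*(III) factors with $V(\eta)=P(\eta)$ for a simple Euclidean Jordan algebra of rank at least two.*

**Proof** Choose coordinates in which $\eta=0$ and $V=I$ at some point of $M$. Then

$$V(\eta)=I+T_\eta+\tfrac12R(\eta,\eta),$$

where $R$ is constant and $T_a$ is the value of $S(a)$ at that point. Thus $T_a$ is symmetric and $T_ab=T_ba$. Being a polynomial identity, (2.1) holds on all of $\mathbf R^d$.

*Step 1. The group of $R$.* Lemma 1(ii) at $\eta=0$ shows that $R$ is self-adjoint. At any other point of $M$ it then shows that $R$ commutes with $X\mapsto VXV$. So $V$ takes its values in the Lie group

$$G=\{A\in GL(d,\mathbf R)\ ;\ R(Av,Aw)=AR(v,w)A^T\ \text{for all }v,w\}.$$

Since $R$ is self-adjoint, $G$ and its Lie algebra $\mathfrak g$ are closed under transposition.

Define matrices $H(v,a)$ by $H(v,a)w=R(v,w)a$. The form

$$b^TH(v,a)w=b^TR(v,w)a \tag{3.1}$$

is symmetric in $(v,w)$, symmetric in $(a,b)$, and unchanged when the two pairs are exchanged. In particular $H(v,a)^T=H(a,v)$. For $A\in G$ we have $AH(v,a)A^{-1}=H(Av,A^{-T}a)$, and therefore

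$$[Z,H(v,a)]=H(Zv,a)-H(v,Z^Ta),\qquad Z\in\mathfrak g. \tag{3.2}$$

Lemma 1(i) reads

$$T_a+H(\eta,a)=S(a)V^{-1}.$$

The right side is a logarithmic derivative of a $G$-valued function, so it lies in $\mathfrak g$. As $\eta$ ranges over a neighbourhood of $0$, we conclude that all $T_a$ and all $H(v,a)$ lie in $\mathfrak g$. By (3.2), the span $\mathfrak h$ of the $H(v,a)$ is a Lie algebra. It is normalized by $G$ and closed under transposition.

The terms of (2.1) that are linear in $\eta$ give one more identity:

$$H(a,b)-H(b,a)=[T_a,T_b]. \tag{3.3}$$

*Step 2. Splitting.* There is an orthogonal decomposition

$$\mathbf R^d=E_0\oplus E_1\oplus\cdots\oplus E_r, \tag{3.4}$$

where $E_0$ is the common kernel of $\mathfrak h$, and $\mathfrak h$ acts irreducibly and nontrivially on each other summand. For $v\in E_i$ and $w\in E_j$,

$$H(v,a)w=H(w,a)v\in E_i\cap E_j .$$

Hence the form (3.1), evaluated on vectors from the summands, vanishes unless all four come from the same summand. It follows that $\mathfrak h=\bigoplus_{i\ge1}\mathfrak h_i$, where $\mathfrak h_i$ acts only on $E_i$.

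Let $F$ be any irreducible invariant subspace on which $\mathfrak h$ acts nontrivially. For some $i$ we have $0\ne\mathfrak h_iF\subset F\cap E_i$, and so $F=E_i$. Consequently $G$ preserves $E_0$ and permutes $E_1,\dots,E_r$. A positive definite matrix cannot carry a nonzero subspace to an orthogonal one. Thus *every positive definite element of $G$ preserves each summand of* (3.4).

In particular $V$ is block diagonal, and the blocks may be treated separately. On $E_0$ we have $R=0$, and the $T_a$ commute by (3.3). They are diagonal in a common orthonormal basis, so this block splits into factors of kind (I).

From now on we assume that $\mathfrak h$ acts irreducibly on $\mathbf R^d$ and that $d\ge2$. Then

$$H(a,b)\neq H(b,a)\quad\text{for some }a,b. \tag{3.5}$$

Otherwise $\mathfrak h$ would be a Lie algebra of symmetric matrices. It would be commutative, hence diagonalizable, hence reducible.

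*Step 3. Prolongation.* The algebra of real matrices commuting with $\mathfrak g$ is closed under transposition. By irreducibility, its symmetric elements are scalars and its nonzero elements are invertible. If it contained a nonzero skew matrix, Lemma 1(iii) would give $T=0$, contrary to (3.3) and (3.5). So it consists of scalars, and the complexification of $\mathfrak g$ is irreducible.

For each $a$, the map $\beta_a(v,w)=H(v,a)w$ belongs to $\mathfrak g^{(1)}$. If $\beta_a=0$, the symmetries of (3.1) give $\mathfrak ha=0$, whence $a=0$. Thus the $\beta_a$ span a $d$-dimensional subspace of $\mathfrak g^{(1)}$. Prolongation commutes with complexification, so the prolongation theorem applies.

In its first alternative, the complexification of $\mathfrak g$ acts irreducibly on symmetric matrices. By Schur's lemma $R$ is a nonzero scalar operator, and we have a factor of kind (II).

In the second alternative, every element of $\mathfrak g^{(1)}$ is one of the $\beta_a$. The map $(v,w)\mapsto T_vw$ belongs to $\mathfrak g^{(1)}$, so there is a vector $e$ with

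$$T_v=H(v,e)\qquad\text{for all }v. \tag{3.6}$$

*Step 4. The Jordan algebra.* By the total symmetry of $T$ and the symmetries of (3.1),

$$a^TT_vb=v^TT_ab=v^TR(a,b)e=a^TR(e,v)b .$$

Hence $T_v=R(e,v)$. With $z=\eta+e$ we obtain

$$V=C+\tfrac12R(z,z),\qquad C=I-\tfrac12T_e .$$

We show that $C=0$. The terms of (2.1) that are linear in $z$ give

$$H(Ca,b)=H(Cb,a). \tag{3.7}$$

Since $T_v$ is symmetric, $H(v,e)=H(e,v)$. By (3.3), $C$ therefore commutes with every $T_v$.

Let $a,b$ be eigenvectors of $C$ with different eigenvalues. Since $T_av=T_va$, the range of $T_a$ lies in the eigenspace containing $a$, and likewise for $b$. Two symmetric matrices with orthogonal ranges have product zero, so (3.3) gives $H(a,b)=H(b,a)$. Comparison with (3.7) gives $H(a,b)=0$, which by (3.1) means $b^T\mathfrak h\,a=0$. The eigenspaces of $C$ are thus $\mathfrak h$-invariant, and $C$ is a scalar. By (3.5) and (3.7) this scalar is zero.

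Put $L_v=\frac12T_v$ and $v\circ w=L_vw$. This product is commutative, and $e$ is its unit because $C=0$. Applying (3.2) to $Z=L_a$ and $H(v,e)=2L_v$, we find

$$H(v,a)=2L_{v\circ a}+2[L_v,L_a]. \tag{3.8}$$

Next, (3.2) with $Z=L_z$ and $v=a=z$ becomes $2[L_z,L_{z\circ z}]=4[L_{z\circ z},L_z]$. Hence $[L_z,L_{z\circ z}]=0$, and we have a Euclidean Jordan algebra. Its ideals are $\mathfrak h$-invariant by (3.8), so it is simple, and its rank is at least two because $d\ge2$. Finally, (3.8) gives

$$Va=\tfrac12H(z,a)z=P(z)a .$$

This is a factor of kind (III). □

Let us return to Letac's problem. As usual, a natural exponential family is generated by a measure that is not concentrated on a hyperplane and whose Laplace transform is finite on a nonempty open set. A *type* is a class of families under affine maps and convolution powers.

**Corollary 2** *A natural exponential family on $\mathbf R^d$ has a variance function of degree at most two if and only if it is an invertible affine image of a product of families from the following list:*

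*(I) the normal, Poisson, binomial, negative binomial, gamma and hyperbolic types on $\mathbf R$;*

*(II) the $k+3$ simple quadratic types on $\mathbf R^k$ with $\kappa\neq0$, for $k\ge2$;*

*(III) the Wishart families on irreducible symmetric cones of rank at least two.*

**Proof** Products of these families have quadratic variance functions. Conversely, apply Theorem 1 to the cumulant function $\psi$. The moment generating function of a member of the family factorizes near the origin. The blocks of coordinates are therefore independent, and the family is the product of its marginal families.

Those of kind (I) are listed in [7]. Those of kind (II) are among the $2k+4$ types of [10], of which exactly the $k+1$ Poisson–normal products have $\kappa=0$. Those of kind (III) have homogeneous quadratic variance functions, and are Wishart families by [9]. □

The types in (II) are the multinomial, the negative multinomial, $k$ negative multinomial–gamma–normal types, and one negative multinomial–hyperbolic type [10]. The singular Wishart families are included in (III).

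## 4 Coupled Dynamics on a Lattice

In this section we study the lattice (1.1). Let $M_0$ and $M_1$ be flat manifolds of dimension $d$, and let the $n$-th body move on $M_0$ or $M_1$ according to the parity of $n$. Writing $V_n$ for the variance function at that body, we have

$$\dot\eta_n=V_n(\eta_{n+1}-\eta_{n-1}), \tag{4.1}$$

where the right side is a matrix times a vector. Each body follows the gradient flow of a potential that is linear in $\eta_n$ and is supplied by its neighbours.

The form of the lattice is preserved by the changes of coordinates $\eta\mapsto A\eta+b_0$ on $M_0$ and $\eta\mapsto A^{-T}\eta+b_1$ on $M_1$. The lattice is *reducible* if such a change makes both variance functions block diagonal with the same two nonempty blocks. It then separates locally into two independent lattices. Otherwise it is *irreducible*.

A sequence $(Z_n)$ is *local* if, for some $k$, each $Z_n$ is a smooth function of $\theta_{n-k},\dots,\theta_{n+k}$ whose form depends only on the parity of $n$. The least such $k$ is its *order*. A dot denotes differentiation along (1.1). A *symmetry* is a local vector field $d\theta_n/d\tau=Y_n$ commuting with (1.1), that is,

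$$\dot Y_n=V_{n+1}Y_{n+1}-V_{n-1}Y_{n-1}. \tag{4.2}$$

A *local integral* is a sum $\mathcal I=\sum_n\rho_n$, with $(\rho_n)$ local, that is conserved on every sufficiently long ring of even length. Its *range* is the largest $r\ge1$ for which some $\partial^2\mathcal I/\partial\theta_n\partial\theta_{n+r}$, computed on $\mathbf Z$, is not identically zero. If there is no such $r$, the range is zero. Every lattice has the integrals $\sum\psi_n(\theta_n)$, $\sum\theta_{2n}$ and $\sum\theta_{2n+1}$, all of range zero.

**Theorem 3** *For an irreducible lattice the following are equivalent.*

*(a) It has a symmetry of order at least two.*

*(b) It has a local integral of range at least one.*

*(c) Either $d=1$ and*

$$V_n=\kappa\eta_n^2+a_n\eta_n+b_n, \tag{4.3}$$

*where $\kappa$ is independent of $n$ and $a_n,b_n$ depend only on its parity; or, after a change of coordinates, the lattice is*

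$$\dot\eta_n=P(\eta_n)(\eta_{n+1}-\eta_{n-1}) \tag{4.4}$$

*for a simple Euclidean Jordan algebra of rank at least two.*

We call the lattice *integrable* when these conditions hold. The integrability of (4.3) and (4.4) is known [4][5]. The new assertion is that there are no others.

**Proof** *(c) implies (b).* Put

$$\mathcal I=\sum_n\{\eta_n\cdot\eta_{n+1}+\chi_n(\theta_n)\},$$

where $\chi_n'=a_{n+1}\eta_n^2$ for (4.3) and $\chi_n=0$ for (4.4). This sum has range one, and on a ring

$$\dot{\mathcal I}=\sum_n\{\eta_{n+1}^TV_n\eta_{n+1}-\eta_n^TV_{n+1}\eta_n+\chi_n'\cdot\eta_{n+1}-\chi_{n+1}'\cdot\eta_n\}.$$

For (4.3) the summand equals $b_n\eta_{n+1}^2-b_{n-1}\eta_n^2$, which telescopes. For (4.4) it vanishes, because Lemma 1(ii) at the unit element gives $x^TP(u)x=u^TP(x)u$.

*(b) implies (a).* Let $\mathcal I$ have range $r\ge1$, and put $F_n=\partial\mathcal I/\partial\theta_n$. Differentiating $\sum_jF_j\cdot(\eta_{j+1}-\eta_{j-1})=0$ with respect to $\theta_n$ on a long ring gives

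$$\dot F_n=V_n(F_{n+1}-F_{n-1}).$$

Thus $Y_n=F_{n+1}-F_{n-1}$ satisfies (4.2), and its order is $r+1$.

*(a) implies (c).* We write $V(u)$ and $W(x)$ for the variance functions of $M_0$ and $M_1$, and $S$ and $\tilde S$ for their $\theta$-derivatives.

*Step 1. Removing the order.* We compare leading coefficients, as is customary in the symmetry approach [4]. Let $Y$ have order $k\ge2$, and put $Y_{n,j}=\partial Y_n/\partial\theta_{n+j}$. The lattice is invariant under $(n,t)\mapsto(-n,-t)$, so we may assume that $Y_{n,k}\not\equiv0$ for some $n$. Differentiating (4.2) with respect to $\theta_{n+k+1}$ and $\theta_{n+k}$ gives

$$Y_{n,k}V_{n+k+1}=V_{n+1}Y_{n+1,k}, \tag{4.5}$$

$$\dot Y_{n,k}+Y_{n,k-1}V_{n+k}=V_{n+1}Y_{n+1,k-1}. \tag{4.6}$$

The assumption $k\ge2$ ensures that no derivative of $V_{n+1}$ appears on the right of (4.6).

Define an invertible operator $\sigma$ on local sequences of matrices by

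$$(\sigma Z)_n=V_{n+1}Z_{n+1}V_{n+1}^{-1}.$$

If $Y_{n,k}=C_nV_{n+1}\cdots V_{n+k}$, then (4.5) says $\sigma C=C$. For large $m$, the matrix $(\sigma^mC)_n$ involves only sites $\ge n+1$, and $(\sigma^{-m}C)_n$ only sites $\le n$. Hence each $C_n$ is constant. By Lemma 2 below, $C_0=C_1$ is a scalar, which we normalize to $1$.

Now write $Y_{n,k-1}=Z_nV_{n+1}\cdots V_{n+k-1}$ and $\gamma_n=\dot V_{n+1}V_{n+1}^{-1}$. Equation (4.6) becomes

$$(1+\sigma+\cdots+\sigma^{k-1})\gamma=(\sigma-1)Z .$$

The polynomial on the left is congruent to $k$ modulo $\sigma-1$. Therefore $\gamma=(\sigma-1)N$ for a local sequence $N$, that is,

$$\dot V_n=V_nN_n-N_{n-1}V_n. \tag{4.7}$$

The matrix $\gamma_n$ involves only the sites $n,n+1,n+2$, and

$$N=\sigma^mN-\sum_{j=0}^{m-1}\sigma^j\gamma=\sigma^{-m}N+\sum_{j=1}^{m}\sigma^{-j}\gamma .$$

For large $m$, the first expression for $N_n$ involves only sites $\ge n$ and the second only sites $\le n+1$. So $N_n$ is a function of $\eta_n$ and $\eta_{n+1}$ alone.

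*Step 2. Both variance functions are quadratic.* Write $N_0=N(\eta_0,\eta_1)$ and $N_1=\tilde N(\eta_2,\eta_1)$. At even and odd sites, (4.7) reads

$$\begin{aligned}S(x-y)&=V(u)N(u,x)-\tilde N(u,y)V(u),\\ \tilde S(v-u)&=W(x)\tilde N(v,x)-N(u,x)W(x),\end{aligned} \tag{4.8}$$

with $S$ evaluated at $u$ and $\tilde S$ at $x$. Differentiate the first equation in $x$ and $y$, and the second in $u$ and $v$. We find that $\tilde N-N^T$ is a constant matrix $K$. By Lemma 1(i) we also find

$$w^T(\partial_xN[a])b=a^TV'[w]b,\qquad w^T(\partial_uN[v])b=v^TW'[b]w. \tag{4.9}$$

Equality of the mixed derivatives gives

$$a^TV''[v,w]b=v^TW''[a,b]w. \tag{4.10}$$

The left side is a function on $M_0$ and the right side a function on $M_1$. Both are therefore constant, so $V$ and $W$ have degree at most two. Moreover $N$ is a polynomial, and (4.8) and (4.9) hold on all of $\mathbf R^d$.

Choose coordinates with $V=I$ at one point of $M_0$. Setting $y=x$ and $v=u$ in (4.8) shows that $KV$ and $WK$ are always skew. Hence $K$ is skew and commutes with all $V(u)$ and $W(x)$. By Lemma 2, $K=0$. Thus

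$$V(u)N(u,x)\ \text{ and }\ N(u,x)W(x)\ \text{ are symmetric for all }u,x. \tag{4.11}$$

For $d=1$, equation (4.10) already gives (4.3). We assume $d\ge2$ from now on.

*Step 3. Application of Theorem 1.* In the present coordinates $R=V''$ is self-adjoint, so (4.10) says that $W''=R$. By Lemma 1(ii), both $V$ and $W$ take values in the group $G$ of section 3. Both therefore preserve the summands of (3.4), and irreducibility leaves only one nonzero summand. Lemma 3 below excludes $R=0$. So $\mathfrak h$ acts irreducibly.

Suppose that $R$ is not a scalar operator. This property and the irreducibility of $\mathfrak h$ do not depend on the coordinates. Steps 3 and 4 of the proof of Theorem 1 then show that both manifolds are of kind (III). After translations, $V$ and $W$ are homogeneous quadratic with the same second derivative. Hence $V=W=P$, which is (4.4).

It remains to exclude $R(v,w)=\kappa(vw^T+wv^T)$ with $\kappa\ne0$. By (4.9),

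$$N(u,0)=N(0,0)+B(u),\qquad w^TB(u)b=u^TW_1(b)w,$$

where $W_1$ is the linear part of $W$. The cubic terms of (4.11) show that $uu^TB(u)$ is symmetric. The quadratic vector $B(u)^Tu$ is therefore parallel to $u$, and so equals $(l\cdot u)u$ for a fixed vector $l$. This means $W_1(b)=\frac12(lb^T+bl^T)$. After a translation we then have

$$W(x)=\kappa xx^T+C$$

with $C$ constant. The linear terms of (2.1) for $W$ give $(x\cdot w)Cv=(x\cdot v)Cw$. Taking $x=w\neq0$ orthogonal to $v$, we obtain $C=0$. Then $W$ has rank at most one, contrary to positive definiteness. □

**Lemma 2** *Let the lattice be irreducible. If constant matrices $C,C'$ satisfy $CV(u)=V(u)C'$ and $C'W(x)=W(x)C$ at all points, then $C=C'$ is a scalar.*

**Proof** Choose coordinates with $V=I$ at one point. Then $C=C'$, and both $C$ and $C^T$ commute with all $V(u)$ and $W(x)$. A symmetric matrix with this property is a scalar, since otherwise its eigenspaces would reduce the lattice.

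Let $J$ be the skew part of $C$. Then $J^2$ is a scalar, so $J$ is zero or invertible. If it is invertible, Lemma 1(iii) shows that $V=I$ and $W$ are constant. Diagonalizing $W$ and using irreducibility gives $d=1$, which is impossible for an invertible skew matrix. □

**Lemma 3** *If an irreducible lattice has affine $V$ and $W$, and a matrix function $N$ satisfies (4.9) and (4.11), then $d=1$.*

**Proof** By Theorem 1, each manifold is a product of one-dimensional factors, although the two splittings need not agree. After translations we can write

$$V(u)=V_c+\sum_i(\alpha_i\cdot u)\,e_ie_i^T,\qquad W(x)=W_c+\sum_j(\beta_j\cdot x)\,f_jf_j^T,$$

where $V_c,W_c$ are constant and

$$\alpha_i\cdot e_l=\delta_{il},\quad V_c\alpha_i=0,\qquad \beta_j\cdot f_l=\delta_{jl},\quad W_c\beta_j=0 .$$

Integration of (4.9) gives

$$N=N(0,0)+\sum_i(e_i\cdot x)\,\alpha_ie_i^T+B(u),\qquad B(u)=\sum_j(f_j\cdot u)\,f_j\beta_j^T .$$

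The matrices $B(u)$ commute with one another. If both sums are empty, $V$ and $W$ can be diagonalized together and $d=1$. Otherwise, exchanging the two manifolds if necessary, we may assume that $\alpha=\alpha_1$ and $e=e_1$ exist.

By (4.11),

$$VN\alpha=N^TV\alpha=(\alpha\cdot u)N^Te .$$

At a generic point of the hyperplane $\alpha\cdot u=0$ the kernel of $V$ is $\mathbf R\alpha$. Hence $N\alpha\in\mathbf R\alpha$ on this hyperplane. In the same way,

$$N^T\beta_j\in\mathbf R\beta_j\quad\text{whenever }\beta_j\cdot x=0. \tag{4.12}$$

Put $\mu=e^TN\alpha$. Since $N$ is affine in $(u,x)$, there is a constant vector $c$ with $e\cdot c=0$ such that

$$N\alpha=\mu\alpha+(\alpha\cdot u)c,\qquad\text{and hence}\qquad N^Te=\mu e+Vc. \tag{4.13}$$

We claim that $c=0$. With $\lambda(u)=e^TB(u)\alpha$, the parts of (4.13) that are linear in $u$ are

$$B(u)\alpha=\lambda(u)\alpha+(\alpha\cdot u)c,\qquad B(u)^Te=\lambda(u)e+\sum_i(\alpha_i\cdot u)(e_i\cdot c)e_i. \tag{4.14}$$

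The first equation gives $c=(B(e)-\lambda(e))\alpha$. For $i\neq1$ it also gives $B(e_i)\alpha=\lambda(e_i)\alpha$, and therefore $B(e_i)c=\lambda(e_i)c$. Taking the inner product of the second equation at $u=e_i$ with $c$, we get $(e_i\cdot c)^2=0$. The second equation thus reduces to

$$\sum_j(f_j\cdot u)(f_j\cdot e)\beta_j=\lambda(u)e .$$

If all $f_j\cdot e$ vanish, then $B(e)=0$ and $c=0$. If some $f_j\cdot e\neq0$, the choice $u=\beta_j$ shows that $\beta_j$ is parallel to $e$. Then (4.12) and (4.13) show that $Vc$ is parallel to $e$, so $c^TVc=0$ and again $c=0$.

It follows from (4.13) that the rank-one projection $Q=\alpha e^T$ commutes with $N$. Replacing $x$ by $x+s\alpha$ replaces $N$ by $N+sQ$. For all but finitely many $s$, the eigenvalue $\mu+s$ of this matrix is simple, and $Q$ is a polynomial in it. By (4.11) and continuity, $VQ$ and $QW$ are symmetric everywhere. Lemma 2 with $C=Q^T$ and $C'=Q$ shows that $Q$ is a scalar. Hence $d=1$. □

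## 5 Examples

In this section Theorem 3 is applied to some familiar potentials.

### 5.1 Chains of particles

Let $\phi_0$ be the dual potential of $M_0$ and $\psi_1$ the potential of $M_1$. The Lagrangian

$$\mathcal L=\sum_j\{\phi_0(\dot q_j)-\psi_1(q_{j+1}-q_j)\}$$

yields (1.1) with $\eta_{2j}=\dot q_j$ and $\theta_{2j+1}=q_{j+1}-q_j$. For $\phi_0(\eta)=\frac12|\eta|^2$ this is the Fermi–Pasta–Ulam chain with $d$ components. Its variance function on $M_0$ is constant, so (4.4) cannot occur.

**Corollary 4** *Let $U$ be a smooth function with positive definite Hessian on a convex domain of $\mathbf R^d$, $d\ge2$. Suppose that $U$ is not a sum of functions on two complementary nonzero orthogonal subspaces. Then the chain*

$$\ddot q_j=\nabla U(q_{j+1}-q_j)-\nabla U(q_j-q_{j-1})$$

*has no local integral of positive range in the velocities and relative displacements.*

For $d=1$, condition (4.3) leaves the harmonic chain and the Toda lattice.

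### 5.2 Many-body dynamics on one manifold

Take $M_0=M$, and let $M_1$ be the same manifold with $\theta$ and $\eta$ exchanged. The lattice becomes

$$\begin{aligned}\dot\theta(p_n)&=\theta(p_{n+1})-\theta(p_{n-1})&&(n\text{ even}),\\ \dot\eta(p_n)&=\eta(p_{n+1})-\eta(p_{n-1})&&(n\text{ odd}).\end{aligned} \tag{5.1}$$

An even body follows the gradient flow of $D(p\parallel p_{n+1})-D(p\parallel p_{n-1})$, and an odd body that of $D(p_{n+1}\parallel p)-D(p_{n-1}\parallel p)$. These are the forces of the two-body system in [2], with each body attracted by one neighbour and repelled by the other.

**Corollary 5** *Suppose that $M$ is not a product. Then (5.1) is integrable if and only if, in suitable affine coordinates and up to an additive constant, $\psi=\frac12\theta^2$ on the line or $\psi=-p\log\det(-\theta)$ for a simple Euclidean Jordan algebra, rank one included.*

**Proof** For $d\ge2$, use Theorem 3 and (2.2). For $d=1$, the second variance function is $W=1/V$, and $d^2W/d\theta^2=V'^2/V-V''$. Condition (4.3) thus becomes $V''=2\kappa$ and $V'^2=4\kappa V$. So $V$ is constant or equals $\kappa(\eta-\eta_*)^2$. □

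The logarithmic potentials found here are, up to normalization, the irreducible self-scaled barriers of interior point theory (Hauser and Güler [17]).

### 5.3 Lotka–Volterra and replicator chains

For two Poisson families, $V=\eta$ and (4.1) is the Lotka–Volterra chain

$$\dot w_n=w_n(w_{n+1}-w_{n-1}). \tag{5.2}$$

For the multinomial family, $V=\operatorname{diag}(\eta)-\eta\eta^T$, and each body obeys a replicator equation whose fitness is set by its neighbours. With two phenotypes at every site, (4.3) holds and the chain is integrable.

With three or more phenotypes the Fisher metric has constant positive curvature, so the manifold is not a product. It is of kind (II), and its quadratic part has rank one, so it is not of kind (III). By Theorem 3, no choice of the second manifold makes the lattice integrable.

The same conclusion holds for the normal family with unknown mean and variance. This manifold is two-dimensional and has negative curvature, so it is not a product. Its variance function contains the cubic entry $2\eta_1(\eta_2-\eta_1^2)$.

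## 6 Other Related Topics

One integral of positive range forces infinitely many. For the lattices (4.3) and (4.4) this is known in substance [4][5], and we include a short argument.

**Theorem 6** *An irreducible lattice has either no local integral of positive range, or local integrals of arbitrarily large range.*

**Proof** By Theorem 3 it suffices to consider (4.3) and (4.4). For (4.4), define formal power series in $\epsilon$ by

$$r_n^{-1}=\eta_n^{-1}+\epsilon r_{n+1},\qquad \Delta_n=\dot r_n-\epsilon^{-1}(\eta_n-r_n)+P(r_n)\eta_{n-1}.$$

The derivative of inversion at $z$ is $-P(z)^{-1}=-P(z^{-1})$, and $P(z^{-1}+y)z=z^{-1}+2y+P(y)z$ (see [13]). These identities give

$$P(r_n)^{-1}\Delta_n=\eta_{n+1}-\epsilon\dot r_{n+1}-r_{n+1}-\epsilon P(r_{n+1})\eta_n=-\epsilon\Delta_{n+1}.$$

By iteration $\Delta_n=0$, and consequently

$$\frac{d}{dt}\log\det r_n=\operatorname{tr}(r_{n+1}\circ\eta_n)-\operatorname{tr}(r_n\circ\eta_{n-1}).$$

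So each coefficient of $\sum_n\log\det r_n$ is a local integral. For $j\ge1$, the coefficient of $\epsilon^j$ in $\log\det r_n$ involves only the sites $n,\dots,n+j$. It depends on the last of them through

$$(-1)^j\operatorname{tr}\{\eta_n\circ P(\eta_{n+1})\cdots P(\eta_{n+j-1})\eta_{n+j}\},$$

so the corresponding integral has range $j$.

For (4.3) with $\kappa=0$, an affine change of variables gives the harmonic chain, the Toda lattice or (5.2). The first has the integrals $\sum_n b_n\theta_n\theta_{n+2j}$, and those of the other two are classical (Flaschka [18], Kac and van Moerbeke [19]). For every $j$, the chain (5.2) has a polynomial integral $\sum_n w_nw_{n+1}\cdots w_{n+j}+(\text{terms of smaller range})$.

If $\kappa\ne0$, factor $V_n=\kappa(\eta_n-\alpha_n)(\eta_n-\beta_n)$ over $\mathbf C$, with roots depending only on parity. Then $w_n=\kappa(\eta_n-\alpha_n)(\eta_{n+1}-\beta_{n+1})$ satisfies (5.2). The integral just mentioned pulls back to one of range $j+1$, and its real or imaginary part has the same range. □

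Corollary 2 also bears on orthogonal polynomials. The derivatives of the density of a natural exponential family with respect to its mean, divided by the density, are polynomials. Those of different total degrees are orthogonal exactly when the variance function is quadratic (Pommeret [20]). Corollary 2 therefore lists the families with this multivariate Meixner property.

## 7 Conclusions

We first showed that a positive definite quadratic variance function takes its values in the symmetry group of its own second derivative. From this we deduced that it is a product of one-dimensional, simple quadratic and symmetric-cone factors, which completes the classification of quadratic natural exponential families. We next showed that an irreducible lattice of gradient flows on two alternating flat manifolds can have a higher local symmetry only if both variance functions are quadratic, and we determined all such lattices. The proofs use positive definiteness throughout. They do not cover indefinite metrics, or integrals that are not local.
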